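# The Approximation Threshold of the EM Step in Super-Gaussian ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal scale mixture prior on the sources turns noiseless independent component analysis (ICA) into a missing-data problem with an explicit E-step. We determine how well the M-step can be solved in polynomial time, in the worst case over data sets, as the number $d$ of sources grows. Let $G$ be the increase in the per-observation EM objective achieved by an exact M-step. For a class of source priors that includes the hyperbolic secant and Student's $t$, it is NP-hard under randomized reductions to distinguish $G\le\varepsilon d$ from $G\ge(1/2-\varepsilon)d$. Hence, unless NP = RP, no polynomial-time update secures a fixed fraction of $G$. The constant $1/2$ is sharp. Convex programming locates $G$ in an interval of length $d/2$, and a recent approximation scheme for mixed discriminants yields a randomized update that gains at least $G-d/2$. We also show that, unless NP = RP, one sweep of the two-block Pólya–Gamma Gibbs sampler for the noiseless model cannot be simulated in polynomial time.

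## 1 Introduction

In linear ICA one observes $x=As\in\mathbb R^d$, where $s$ has independent coordinates, and estimates the unmixing matrix $W=A^{-1}$. Datta, Ghosh and Polson (2024) organize Bayesian ICA around normal scale mixture priors on the sources. For the hyperbolic secant prior of MacKay (1996), Pólya–Gamma variables give them a Gibbs sampler for the noisy model and an EM algorithm for the noiseless model. They identify the latter with the auxiliary-function method of Ono and Miyabe (2010).

The E-step of this algorithm forms $d$ weighted covariance matrices $Z_1,\dots,Z_d$. The M-step maximizes

$$Q(W)=\log|\det W|-\frac12\sum_{i=1}^d w_i^\top Z_iw_i, \tag{1}$$

where $w_i^\top$ is the $i$th row of $W$. Datta, Ghosh and Polson pass to the stationarity equations of (1) and suggest solving them by rows or by Newton's method. Since $Q$ is not concave, this leaves open how much of the exact step is recovered. We find the best guarantee that any polynomial-time procedure can give. Unless NP = RP, it is a loss of one half per source.

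The contributions are: (1) a lower bound that holds for matrices $Z_i$ produced by an actual E-step, and for every level of the available gain (Theorem 1); (2) algorithms that match its constant (Theorem 2); (3) the resulting optimal guarantee for generalized EM (Corollary 4); and (4) an obstruction to blocked Gibbs sampling in the noiseless model (Corollary 5). The lower bounds concern worst-case data with $d$ growing.

Section 2 sets up the EM step and Section 3 describes the source priors. Section 4 states the main results, Section 5 applies them, and Section 6 discusses their scope. Proofs are in Appendix A.

### 1.1 Connections with Previous Work

The equations $w_j^\top Z_iw_i=\mathbb 1\{i=j\}$ are known as hybrid exact-approximate joint diagonalization (Yeredor, 2009). For $d=2$ they reduce to a generalized eigenvalue problem. For larger $d$, practical methods update one row, two rows, or a low-rank correction at a time; Scheibler (2021) reviews and extends them. These methods increase $Q$ monotonically. We know of no published bound on their distance from $\max Q$, and of no published inapproximability result for (1). Densities proportional to $e^{NQ}$ also arise in structural vector autoregressions, where Waggoner and Zha (2003) sample them one equation at a time.

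Maximizing (1) amounts to choosing one vector from each of $d$ ellipsoids so as to maximize a determinant. The analogous problem for finite lists of vectors is well studied. Nikolov (2015) approximates the squared determinant within $e^{d+o(d)}$ for a single list. Nikolov and Singh (2016) estimate it within the same factor when each row has its own list, and Sun and Vondrák (2026) find a solution within $e^{O(d)}$. Theorem 2 adapts the Nikolov–Singh relaxation to ellipsoids and rounds it using a counting algorithm of Chen and Liu (2026). It requires no new idea; the main work here is the lower bound.

For finite lists, hardness within $c^d$ for some $c>1$ goes back to Koutis (2006), Çivril and Magdon-Ismail (2013), and Di Summa et al. (2015). Hardness for lists does not transfer directly to (1), for two reasons. An ellipsoid containing several candidate vectors also contains a continuum of their linear combinations. In addition, an E-step cannot produce arbitrary matrices $Z_i$.

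Like Çivril and Magdon-Ismail, we reduce from a labeling problem. The idea of encoding labels by matrices, so that single labels behave differently from spread-out combinations, is borrowed from work on the noncommutative Grothendieck problem by Briët, Regev and Saket (2017).

## 2 The Hierarchical Model and Its EM Step

### 2.1 The likelihood and the surrogate

Let $x^{(1)},\dots,x^{(N)}$ span $\mathbb R^d$, and let each source have density proportional to $e^{-\phi}$. Up to a constant, the log-likelihood per observation is

$$\ell(W)=\log|\det W|-\frac1N\sum_{k=1}^N\sum_{i=1}^d\phi(w_i^\top x^{(k)}).$$

A linear change of coordinates lets us take the current iterate to be the identity $I$. With $\omega(s)=\phi'(s)/s$, the E-step computes

$$Z_i=\frac1N\sum_{k=1}^N\omega\big(x_i^{(k)}\big)\,x^{(k)}x^{(k)\top}. \tag{2}$$

This is twice the matrix called $Z_i$ by Datta, Ghosh and Polson. If $\omega$ is nonincreasing on $[0,\infty)$, then $\ell(W)-\ell(I)\ge Q(W)-Q(I)$. We call $Q(W)-Q(I)$ the *gain* of $W$ and write

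$$G=\max_WQ(W)-Q(I)$$

for the gain of the exact M-step.

### 2.2 The ellipsoid representation

For $C\succeq0$, let $\mathcal E(C)=\{C^{1/2}u:\|u\|\le1\}$. For a tuple $C=(C_1,\dots,C_d)$, let

$$M(C)=\max\{|\det(w_1,\dots,w_d)|:w_i\in\mathcal E(C_i)\}.$$

The function $\log r-r^2/2$ is maximized at $r=1$. Optimizing the length of each row therefore gives

$$\max_WQ(W)=\log M(Z_1^{-1},\dots,Z_d^{-1})-d/2. \tag{3}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf e_i$ is a coordinate vector, and $\mathbf 1$ is the vector of ones.

## 3 Source Distributions

We fix a source prior satisfying the following conditions.

- **(A1) Super-Gaussian shape:** $\phi$ is even and $C^2$, and $e^{-\phi}$ is integrable. The weight $\omega$, with $\omega(0)=\phi''(0)$, is positive and nonincreasing on $[0,\infty)$.
- **(A2) Bounded score:** $\sup_s|\phi'(s)|<\infty$.
- **(A3) Computable weights:** for rational $s$, the value $\omega(s)$ can be computed to relative error $2^{-b}$ in time polynomial in $b$ and the length of $s$.

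The hyperbolic secant prior has $\omega(s)=\tanh(s)/s$ and satisfies all three. So do MacKay's priors $\cosh^{-1/\beta}(\beta s)$ and the Student $t_\nu$ priors, for rational $\beta,\nu>0$. The Laplace and Jeffreys priors are excluded, since their weights are infinite at zero.

For the hyperbolic secant, $1/\cosh s=\mathbb E e^{-\lambda s^2/2}$ with $\lambda/4\sim PG(1,0)$ (Polson, Scott and Windle, 2013). Under a flat prior on $W$, this gives a two-block Gibbs sampler for the noiseless model:

$$\frac{\lambda_{ki}}4\,\Big|\,W\sim PG\big(1,2|w_i^\top x^{(k)}|\big),\qquad p(W\mid\lambda)\propto|\det W|^N\exp\Big\{-\frac12\sum_{k,i}\lambda_{ki}(w_i^\top x^{(k)})^2\Big\}. \tag{4}$$

## 4 Theoretical results

Inputs are rational and are listed explicitly. Randomized algorithms and reductions must succeed with probability at least $2/3$. A polynomial-time randomized algorithm for a problem that is NP-hard under such reductions would imply NP = RP.

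**Theorem 1 (Lower bound for the M-step).** *Assume (A1)–(A3), and fix $g\ge0$ and $0<\varepsilon<1/4$. Given data spanning $\mathbb R^d$, with current iterate $I$, it is NP-hard under randomized reductions to distinguish*

$$G\le(g+\varepsilon)d\qquad\text{from}\qquad G\ge\big(g+\tfrac12-\varepsilon\big)d.$$

*The hard data sets have size polynomial in $d$.*

**Theorem 2 (Matching upper bound).** *Let $Z_1,\dots,Z_d$ be rational positive definite matrices.*

*(a) A deterministic polynomial-time algorithm finds an interval of length $d/2$ containing $\max Q$.*

*(b) A randomized polynomial-time algorithm finds $W$ with $Q(W)\ge\max Q-d/2$.*

Both parts of Theorem 2 have a constant to spare. This absorbs rounding the weights in (2) to relative error $1/(100d)$, so the theorem also applies to data under (A1)–(A3). Part (b), with its consequence in Corollary 4, is the only place where we use the preprint of Chen and Liu (2026).

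The lower bound starts from a *2-to-1 game*. This is a bipartite multigraph in which each edge $j$ has a left endpoint $c_j$, a right endpoint $v_j$, and a map $\pi_j:[L]\to[R]$ whose preimages have at most two elements. Labelings $\alpha$ of the left vertices and $\beta$ of the right vertices *satisfy* $j$ if $\pi_j(\alpha(c_j))=\beta(v_j)$. The *value* is the largest fraction of edges that can be satisfied.

**Lemma 3 (From games to ellipsoids).** *Fix $L$, $R$ and $\eta$, where $1/\eta\ge2$ is an integer, and put $\delta=\eta^3/8$. Consider a 2-to-1 game with $n$ edges and all right degrees at least $\sqrt n$. The construction of Appendix A.2 gives random $n\times n$ matrices $C_1,\dots,C_n$ and $P_0$ with*

$$\eta^4I+(P_0\mathbf e_i)(P_0\mathbf e_i)^\top\preceq C_i\preceq(2R+1)I.$$

*With probability $1-o(1)$ as $n\to\infty$, the following hold.*

*(i) $e^{-(1/2+\eta)n}\le|\det P_0|\le1$ and $\|P_0^{-1}\|\le n^3$.*

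*(ii) If the value is at least $1-\delta$, then $\log M(C)\ge-\eta n$.*

*(iii) If the value is at most $\delta$, then $\log M(C)\le-(1/2-5\eta)n$.*

In outline, each label at each right vertex receives an independent random orthogonal matrix. A good labeling draws almost all columns at a vertex from the same matrix, so the determinant is close to one on the exponential scale. If no good labeling exists, every choice from the ellipsoids mixes many of these matrices. Its determinant is then essentially no larger than that of $n$ random unit vectors, which is $e^{-n/2+o(n)}$. This is the origin of the constant $1/2$.

Lemma 8 proves the last claim in expectation, and concentration of measure makes it uniform over the ellipsoids. One extra coordinate then turns a multiple of $P_0$ into the current iterate, and Lemma 9 supplies the data.

## 5 Applications

### 5.1 Generalized EM

A generalized EM algorithm replaces the M-step by an update with nonnegative gain. The next result identifies the best possible guarantee as $(G-d/2)_+$, up to $\varepsilon d$.

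**Corollary 4.** *Assume (A1)–(A3), and fix $\gamma\ge0$ and $\varepsilon>0$. On data with $G\ge\gamma d$, a gain of at least $(\gamma-\frac12)_+d$ can be found in randomized polynomial time. Unless NP = RP, no such algorithm can guarantee a gain of $\{(\gamma-\frac12)_++\varepsilon\}d$.*

Taking $\gamma=1$ rules out an additive error $cd$ with $c<1/2$. Taking $\gamma=1/2$ rules out every fixed fraction of the exact gain. Both conclusions cover row-wise and Newton updates run for polynomially many iterations, with or without random restarts.

### 5.2 Blocked Gibbs sampling

The posterior theory of Datta, Ghosh and Polson concerns the noiseless model, whereas their sampler needs a positive noise variance. Scheme (4) is the natural blocked sampler for the noiseless model. Let $W'$ be its state after one sweep from $W=I$.

**Corollary 5.** *Unless NP = RP, no algorithm does the following for all data sets spanning $\mathbb R^d$ and all $b$, in time polynomial in $b$ and the input length: output a random matrix that can be coupled with $W'$ to agree entrywise within $2^{-b}$, with probability at least $3/4$.*

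## 6 Discussion

Scale mixture augmentation makes the source terms quadratic, but it leaves a determinant that couples $d$ different quadratic forms. In the worst case, and assuming NP ≠ RP, this coupling costs one half per source in the EM objective.

The hard data sets contain many zeros and a few very large observations, so they are not typical samples from the model. The lower bound concerns the surrogate $Q$; it does not limit the increase in $\ell$ obtainable by other means. It also does not affect the monotonicity of row-wise updates, or the cost of a sweep of the noisy-model sampler.

Two questions remain. First, if the $Z_i$ are given directly, Lemma 3 shows that the threshold $1/2$ is approached by instances with bounded condition number. We do not know the threshold for a fixed bound. Second, our reduction is randomized, and a deterministic one would give the lower bound for deterministic algorithms under P ≠ NP.

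## Appendix A. Additional Results and Proofs

### A.1 Results used without proof

For positive semidefinite $d\times d$ matrices $X_1,\dots,X_d$, the *mixed discriminant* $D(X)$ is the coefficient of $t_1\cdots t_d$ in $\det(\sum_it_iX_i)$. It is linear in each $X_i$. The *capacity* is

$$\operatorname{cap}(X)=\inf_{t_1,\dots,t_d>0}\frac{\det(\sum_it_iX_i)}{t_1\cdots t_d}.$$

**(R1)** For every $\delta>0$ there are $L,R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$ (Dinur et al., 2018; Barak, Kothari and Steurer, 2019; Khot, Minzer and Safra, 2023). Edge weights can be replaced by parallel edges with an arbitrarily small change in $\delta$.

**(R2)** $D(X)\ge(d!/d^d)\operatorname{cap}(X)\ge e^{1-d}\operatorname{cap}(X)$ (Gurvits, 2008).

**(R3)** For rational positive semidefinite $X_i$, the number $D(X)$ has a fully polynomial randomized approximation scheme (Chen and Liu, 2026, Corollary C.13).

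**(R4)** Let $U_1,\dots,U_k$ be independent, each uniform on one of the two components of an orthogonal group of dimension at least $m$. If $F$ is $\kappa$-Lipschitz for the norm $(\sum_l\|U_l\|_F^2)^{1/2}$, then

$$\Pr(F\ge\mathbb EF+t)\le\exp\{-(m-2)t^2/(24\kappa^2)\}$$

(Meckes, 2019, Theorem 5.17). Here the dimension is the size of the matrices.

### A.2 The construction

Consider a game as in Lemma 3, with edge set $E=[n]$. Let $E_c$ and $E_v$ be the edges at a left vertex $c$ and a right vertex $v$, and put $m_v=|E_v|$. There are at most $\sqrt n$ right vertices. Implied constants may depend on $\eta,L,R$, but not on the game.

Let $H\in\mathbb R^{E\times E}$ be block diagonal, with one block for each $E_c$. A block of size $q$ is the Hartley matrix, with entries $q^{-1/2}\{\cos(2\pi kl/q)+\sin(2\pi kl/q)\}$. Thus $H$ is orthogonal, and $H_{ji}^2\le2/|E_c|$ for $i,j\in E_c$.

For $i\in E$, define $B_i:\mathbb R^L\to\mathbb R^{E\times[R]}$ by

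$$(B_iu)_{(j,b)}=H_{ji}\sum_{a\in\pi_j^{-1}(b)}u_a.$$

Then $\|B_i\|\le\sqrt2$ and $\|B_i\mathbf e_a\|=1$. The ellipsoid

$$\mathcal K_i=\{u:\|B_iu\|^2+\eta\|u\|^2\le1+\eta\}$$

contains every $\mathbf e_a$, and its elements satisfy $\|u\|^2\le2/\eta$.

For each right vertex $v$ and label $b\in[R]$, draw an independent Haar orthogonal matrix $U_{v,b}$ on $\mathbb R^{E_v}$. Let $T$ be the $E\times(E\times[R])$ matrix whose column $(j,b)$ is column $j$ of $U_{v_j,b}$, padded with zeros. Then $TT^\top=RI$. Set

$$C_i=(1+\eta)\,TB_i(B_i^\top B_i+\eta I)^{-1}B_i^\top T^\top+\eta^4I.$$

We have $C_i\preceq(2R+1)I$ and $\mathcal E(C_i-\eta^4I)=TB_i\mathcal K_i$. Comparing support functions gives

$$TB_i\mathcal K_i\subseteq\mathcal E(C_i)\subseteq TB_i\mathcal K_i+\{z:\|z\|\le\eta^2\}. \tag{5}$$

For $u=(u_i)\in\prod_i\mathcal K_i$, let $B(u)$ be the matrix with columns $B_iu_i$. For a left labeling $\alpha$, let $P_\alpha=TB(u)$ with $u_i=\mathbf e_{\alpha(c_i)}$. Finally, let $P_0$ be $P_\alpha$ for the constant labeling $\alpha\equiv1$.

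### A.3 Determinant estimates

For $S\subseteq E\times[R]$, let $T_S$ consist of the columns of $T$ indexed by $S$. Put

$$k_{vb}=|S\cap(E_v\times\{b\})|,\qquad s_v=\sum_bk_{vb},$$

and write $(m)_k=m(m-1)\cdots(m-k+1)$.

**Lemma 6 (Gram determinants).** *Suppose $s_v\le m_v$ for all $v$, and order $S$ arbitrarily. The squared distances of the columns of $T_S$ from the spans of their predecessors are independent. Suppose a column at vertex $v$ has $r$ predecessors at $v$, of which $r'$ share its label. Then its squared distance has law*

$$\mathrm{Beta}\big((m_v-r)/2,\ (r-r')/2\big),$$

*read as the constant $1$ if $r=r'$. In particular,*

$$\mathbb E\det(T_S^\top T_S)=\prod_v\frac{(m_v)_{s_v}}{\prod_b(m_v)_{k_{vb}}}. \tag{6}$$

*Proof.* Columns at different vertices are orthogonal. Given its predecessors, the column is uniform on the unit sphere of a subspace of $\mathbb R^{E_v}$ of dimension $m_v-r'$, namely the orthogonal complement of the predecessors with its label. This subspace contains the orthogonal complement of all $r$ predecessors, which by induction has dimension $m_v-r$ almost surely.

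The squared length of the projection onto the smaller subspace has the stated law, whatever the predecessors are. Its mean is $(m_v-r)/(m_v-r')$. The Gram determinant is the product of the squared distances, which gives (6). ∎

**Lemma 7 (Determinants of labelings).** *Let $h(\theta)=\theta\log(e/\theta)$. Suppose fixed labelings $(\alpha,\beta)$ violate at most a fraction $\theta\in(0,1]$ of the edges. Then $|\det P_\alpha|\le1$, and with probability $1-o(1)$,*

$$2\log|\det P_\alpha|\ge-nh(\theta)-o(n),\qquad\|P_\alpha^{-1}\|\le n^3.$$

*Proof.* Since $H_{ji}=0$ unless $c_j=c_i$, we have $P_\alpha=T_SH$, where $S=\{(j,\pi_j(\alpha(c_j))):j\in E\}$. The columns of $T_S$ are unit vectors, so $|\det P_\alpha|=|\det T_S|\le1$.

At each $v$, list the satisfied edges first. They share the label $\beta(v)$, so their squared distances equal $1$. If $k_v$ edges remain, their beta variables have first parameters $l/2$ for $l=1,\dots,k_v$, and parameter sums at most $m_v/2$.

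The digamma function satisfies $\log x-1/x\le\psi(x)\le\log x$. So the logarithm of the $l$th variable has mean at least $\log(l/m_v)-2/l$. Its variance is at most $\psi'(1/2)$. Using $k!\ge(k/e)^k$, we obtain

$$\mathbb E\log(\det T_S)^2\ge-\sum_v\big\{m_vh(k_v/m_v)+2(1+\log n)\big\}\ge-nh(\theta)-o(n).$$

The last step holds because $h$ is concave and increasing on $[0,1]$. The total variance is $O(n)$, so Chebyshev's inequality gives the first bound.

The rows of $T_S^{-1}$ have norms equal to the reciprocal distances of each column from the span of all the others. By Lemma 6, each such distance is distributed as the absolute value of one coordinate of a uniform unit vector in dimension at most $n$. It is below $n^{-2}$ with probability $O(n^{-3/2})$. A union bound gives $\|P_\alpha^{-1}\|\le n^{5/2}$ with probability $1-o(1)$. ∎

The next lemma treats arbitrary points of the ellipsoids. Define

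$$f(V)=\log\det(\eta^2I+VV^\top)\ge2\log|\det V|.$$

The singular values of $\nabla f$ have the form $2\sigma/(\eta^2+\sigma^2)\le1/\eta$. Hence

$$|f(V)-f(V')|\le\frac{\sqrt n}{\eta}\|V-V'\|_F. \tag{7}$$

**Lemma 8 (Determinants of combinations of labels).** *If the game has value at most $\delta=\eta^3/8$, then uniformly in $u\in\prod_i\mathcal K_i$,*

$$\log\mathbb E\,e^{f(TB(u))}\le-(1-6\eta)n+o(n).$$

*Proof.* Write $B=B(u)$, and let $B_S$ consist of its rows indexed by $S$.

*Short lists carry little mass.* Fix a right labeling $\beta$. Let $n_c(a)$ count the edges $j\in E_c$ with $\pi_j(a)=\beta(v_j)$. Choosing the best label at each $c$ shows that $\sum_c\max_an_c(a)\le\delta n$. By Cauchy–Schwarz on preimages of size at most two,

$$\sum_{j,i}B_{(j,\beta(v_j)),i}^2\le\sum_c\sum_{i\in E_c}\frac4{|E_c|}\sum_au_{ia}^2\,n_c(a)\le\frac8\eta\sum_c\max_an_c(a)\le\eta^2n.$$

Let $\mathcal F$ be the family of sets $F=\bigcup_v(E_v\times J_v)$, where $J_v\subseteq[R]$ and $|J_v|\le1/\eta$. Then $|\mathcal F|\le2^{R\sqrt n}$. Each such $F$ is covered by $1/\eta$ right labelings, so

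$$\|B_F\|_F^2\le\eta n. \tag{8}$$

*An exact expansion.* For $V=TB$, the Cauchy–Binet formula gives

$$e^{f(V)}=\sum_{|J|=|J'|}\eta^{2(n-|J|)}\Big(\sum_{|S|=|J|}\det T_{J,S}\,\det B_{S,J'}\Big)^2,$$

where $J,J'\subseteq E$. Changing the sign of one column of $T$ preserves its law, so cross terms between distinct sets $S$ have mean zero. Summing over $J$ and $J'$ yields

$$\mathbb Ee^{f(V)}=\sum_S\eta^{2(n-|S|)}\det(B_SB_S^\top)\,\mathbb E\det(T_S^\top T_S). \tag{9}$$

Only sets with $s_v\le m_v$ for all $v$ contribute.

*The coefficients.* For $0\le s,k\le m$,

$$\frac{(m)_s}{m^s}\le\frac{m!}{m^m}\,\eta^{-(m-s)}e^{\eta m},\qquad\frac{m^k}{(m)_k}\le e^{k^2/m}.$$

The first inequality follows from $(\eta m)^{m-s}/(m-s)!\le e^{\eta m}$. For the second, put $x=k/m$. The logarithm of the left side is at most

$$-m\int_0^x\log(1-y)\,dy=m\{x+(1-x)\log(1-x)\}\le mx^2.$$

Given $S$, the lists $J_v=\{b:k_{vb}>\eta m_v\}$ define a set $F\in\mathcal F$, and

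$$\sum_{v,b}k_{vb}^2/m_v\le\eta n+|S\cap F|.$$

By Stirling's formula, $\prod_vm_v!/m_v^{m_v}=e^{-n+o(n)}$. Substituting these bounds in (6) gives

$$\mathbb E\det(T_S^\top T_S)\le e^{-n+2\eta n+o(n)}\,\eta^{-(n-|S|)}\sum_{F\in\mathcal F}3^{|S\cap F|}. \tag{10}$$

*Summation.* Let $\Delta_F$ be diagonal, with entries $3$ on $F$ and $1$ elsewhere. By Cauchy–Binet and the arithmetic–geometric mean inequality,

$$\sum_{|S|\le n}\eta^{n-|S|}3^{|S\cap F|}\det(B_SB_S^\top)=\det(\eta I+B^\top\Delta_FB)\le\Big(\eta+\frac{\operatorname{tr}B^\top\Delta_FB}{n}\Big)^n.$$

Each column of $B$ has squared norm at most $1+\eta$. With (8), the trace is therefore at most $(1+3\eta)n$, and the right side is at most $e^{4\eta n}$. Combining this with (9), (10) and $|\mathcal F|=e^{o(n)}$ proves the lemma. ∎

**Proof of Lemma 3.** The $i$th column of any $P_\alpha$ lies in $\mathcal E(C_i-\eta^4I)$, which gives the matrix inequality. Part (i) is Lemma 7 with $\theta=1$. Part (ii) is Lemma 7 for an optimal labeling, since $h(\delta)\le2\sqrt\delta\le\eta$.

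For (iii), fix $u\in\prod_i\mathcal K_i$. Let $\Pi_a$ be the isometry $\mathbf e_j\mapsto\mathbf e_{(j,\pi_j(a))}$. Then

$$B(u)=\sum_{a=1}^L\Pi_aH\operatorname{diag}(u_{1a},\dots,u_{na}),$$

so $\|B(u)\|\le L\sqrt{2/\eta}$. By (7), $f(TB(u))$ is an $O(\sqrt n)$-Lipschitz function of the matrices $U_{v,b}$.

Condition on the signs of their determinants. Each sign pattern has probability at least $2^{-R\sqrt n}$. By Jensen's inequality and Lemma 8, the conditional mean of $f(TB(u))$ is at most $-(1-6\eta)n+o(n)$. Since $m_v\ge\sqrt n$, result (R4) gives

$$f(TB(u))\le-(1-7\eta)n+o(n) \tag{11}$$

except with probability $\exp\{-\Omega(n^{3/2})\}$.

Each $\mathcal K_i$ lies in a fixed ball of $\mathbb R^L$, so it contains an $\eta^2/\sqrt{2R}$-net of bounded size. The product of these nets has $e^{O(n)}$ points. Hence, with probability $1-o(1)$, inequality (11) holds at all of them.

Now let $V$ have its $i$th column in $\mathcal E(C_i)$ for each $i$. By (5) and $\|TB_i\|\le\sqrt{2R}$, some net point $u$ satisfies $\|V-TB(u)\|_F\le2\eta^2\sqrt n$. Then (7) and (11) give

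$$2\log|\det V|\le f(V)\le-(1-9\eta)n+o(n).$$

This proves (iii). ∎

### A.4 Producing the matrices by an E-step

**Lemma 9 (Realization).** *Assume (A1)–(A3) and fix $\theta\in(0,1]$. Suppose $Y_1,\dots,Y_d$ satisfy*

$$Y_i\mathbf e_i=\mathbf 1,\qquad\Lambda^{-1}I\preceq Y_i\preceq\Lambda I.$$

*In time polynomial in $d$ and $\Lambda$, one can construct rational data whose matrices (2) satisfy $e^{-\theta}Y_i\preceq Z_i\preceq e^{\theta}Y_i$. The $Y_i$ need only be known to inverse polynomial accuracy.*

*Proof.* There is a rational $\tau>0$ with $\tau\phi'(\tau)>1$. Otherwise $\phi(s)\le\phi(1)+\log s$ for $s\ge1$, contradicting integrability.

By Cauchy–Schwarz, $(\mathbf 1^\top w)^2=(\mathbf e_i^\top Y_iw)^2\le w^\top Y_iw$. Thus $K_i=Y_i-\mathbf 1\mathbf 1^\top$ is positive semidefinite, and $K_i\mathbf e_i=0$. Every column of $K_i^{1/2}$ therefore has $i$th coordinate zero.

Let $\rho>0$ be a small rational. In each column, keep the $i$th coordinate at zero, and move every other coordinate by at most $2\rho$ to an odd multiple of $\rho$. Call the resulting vectors $z_{i1},\dots,z_{id}$. For a suitable $\rho$ that is inverse polynomial in $d$ and $\Lambda$,

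$$\Big\|\sum_lz_{il}z_{il}^\top-K_i\Big\|\le\frac{\theta}{4\Lambda},\qquad\|z_{il}\|^2\le4\Lambda.$$

For a large integer $\kappa$, choose an integer $N$ within $1$ of $\omega(0)\kappa^2$, and an integer $N_1$ within $1$ of $N/\{\tau\phi'(\tau)\}$. The data consist of the $d^2$ points $\kappa z_{il}$, together with $N_1$ copies of $\tau\mathbf 1$ and $N-N_1-d^2$ zero vectors. The last count is nonnegative for large $\kappa$. By (2),

$$Z_i=\frac{N_1\tau\phi'(\tau)}N\mathbf 1\mathbf 1^\top+\frac{\omega(0)\kappa^2}N\sum_lz_{il}z_{il}^\top+\frac{\kappa^2}N\sum_{j\ne i}\sum_l\omega\big(\kappa(z_{jl})_i\big)z_{jl}z_{jl}^\top.$$

The first two scalar coefficients are $1+O(1/N)$. In the last sum, $|(z_{jl})_i|\ge\rho$, so (A2) bounds each weight by $O(1/(\kappa\rho))$. The last term thus has norm $O(d^2\Lambda/(\kappa\rho))$.

A polynomially large $\kappa$ now gives $\|Z_i-Y_i\|\le\theta/(2\Lambda)$, which implies the claim. In particular $Z_i\succ0$, so the data span $\mathbb R^d$. ∎

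### A.5 Proofs of the main results

**Proof of Theorem 1.** By decreasing $\varepsilon$ we may assume that $g$ is rational. Choose $\eta\le\varepsilon/9$ with $1/\eta$ an integer, and take a game from (R1) with $\delta=\eta^3/8$. Delete isolated vertices. Replace every edge by the same number of parallel copies, at least as many as the original number of edges. The value is unchanged, all degrees are at least $\sqrt n$, and we may assume $n$ is large. Apply Lemma 3 and work on the event that its conclusions hold.

*The starting point.* Let $P=tP_0$, where $t>0$ is chosen so that

$$\log|\det P|=-(g+\tfrac12+\eta)n.$$

By Lemma 3(i), $e^{-g-1}\le t\le1$. The columns $p_i$ of $P$ therefore satisfy $C_i-p_ip_i^\top\succeq\eta^4I$.

*One extra coordinate.* Put $d=n+1$, $p_0=0$ and $C_0=\eta^4I$. For $i=0,\dots,n$, define

$$\widehat C_i=\begin{pmatrix}1&p_i^\top\\p_i&C_i\end{pmatrix}.$$

These matrices have bounded norm and Schur complements $C_i-p_ip_i^\top\succeq\eta^4I$. Their eigenvalues thus lie between two positive constants. With $C=(C_1,\dots,C_n)$ as before, we claim that

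$$M(C)\le M(\widehat C)\le d\,M(C). \tag{12}$$

The ellipsoid $\mathcal E(\widehat C_i)$ projects onto $[-1,1]$ in coordinate $0$, and onto $\mathcal E(C_i)$ in the remaining coordinates. For the lower bound, choose $w_0=\mathbf e_0$ and lift a maximizer for $M(C)$. For the upper bound, expand the determinant along coordinate $0$. Each of the $d$ minors is at most $M(C)$ in absolute value, because $\mathcal E(C_0)\subseteq\mathcal E(C_i)$ for every $i$.

*Change of basis.* Let $W_0$ have rows $(1,p_i^\top)$ for $i=0,\dots,n$. Then $|\det W_0|=|\det P|$, and both $\|W_0\|$ and $\|W_0^{-1}\|$ are polynomial in $n$. Set $Y_i=W_0\widehat C_i^{-1}W_0^\top$. Since $W_0^\top\mathbf e_i=\widehat C_i\mathbf e_0$,

$$Y_i\mathbf e_i=W_0\mathbf e_0=\mathbf 1.$$

So Lemma 9 applies with $\Lambda$ polynomial in $n$.

*The gap.* Let $G_Y$ be the exact gain when $Y_i$ replaces $Z_i$ in (1). That objective equals $-d/2$ at $I$, and $\mathcal E(Y_i^{-1})=W_0^{-\top}\mathcal E(\widehat C_i)$. By (3),

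$$G_Y=\log M(\widehat C)-\log|\det P|.$$

By (12) and Lemma 3, a game of value at least $1-\delta$ gives $G_Y\ge(g+\frac12)n$. A game of value at most $\delta$ gives $G_Y\le(g+6\eta)n+\log d$.

Apply Lemma 9 with $\theta=\eta$. Passing from $Y_i$ to $Z_i$ changes $\max Q$ by at most $\eta d/2$, by (3). It changes $Q(I)$ by at most $(e^\eta-1)d/2$. Hence $|G-G_Y|\le2\eta d$. For large $n$, the two cases give

$$G\ge(g+\tfrac12-3\eta)d\qquad\text{and}\qquad G\le(g+9\eta)d,$$

respectively.

*Precision.* On the event of Lemma 3, every matrix that we invert, or whose determinant we use, has norm and inverse norm polynomial in $n$. It therefore suffices to know $H$ and the $U_{v,b}$ to inverse polynomial accuracy. Gram–Schmidt applied to discretized Gaussian matrices provides such approximations to the $U_{v,b}$ in polynomial time, with probability $1-o(1)$. If the bounds in Lemma 3(i) fail, the reduction may output any instance. It thus runs in polynomial time and errs with probability $o(1)$. ∎

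**Proof of Theorem 2.** Write $M=M(Z_1^{-1},\dots,Z_d^{-1})$, and define

$$\mathcal X=\{X:X_i\succeq0,\ \operatorname{tr}(Z_iX_i)=1\text{ for all }i\},\qquad\Gamma=\sup_{X\in\mathcal X}\operatorname{cap}(X).$$

If $X_i=w_iw_i^\top$ for all $i$, then $D(X)=\operatorname{cap}(X)=(\det W)^2$. Thus $\Gamma\ge M^2$. For any $X\in\mathcal X$, each $X_i$ is a convex combination of matrices $ww^\top$ with $w^\top Z_iw=1$. Multilinearity gives $D(X)\le M^2$, and (R2) then yields

$$e^{1-d}\,\Gamma\le M^2\le\Gamma. \tag{13}$$

The function $\log\operatorname{cap}$ is concave, being an infimum of concave functions. We may restrict to $X_i\succeq Z_i^{-1}/(100d^2)$. Indeed, mixing each $X_i$ with $Z_i^{-1}/d$ at weight $1/(100d)$ lowers $\log\operatorname{cap}$ by less than $1/50$. On the restricted set, all eigenvalues lie in $[e^{-b},e^b]$ for some $b$ polynomial in the input length.

There, $\log\operatorname{cap}(X)$ is the minimum of $\log\det(\sum_ie^{y_i}X_i)$ subject to $\sum_iy_i=0$. This function is convex in $y$, since the determinant is a polynomial in the $e^{y_i}$ with nonnegative coefficients. It is at least $d(\max_iy_i-b)$, so its minimizer has polynomially bounded norm.

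Both the inner and the outer convex programs can therefore be solved in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver, 1988). We obtain an interval of length $1/2$ containing $\log\Gamma$, and a rational $X\in\mathcal X$ with $\operatorname{cap}(X)\ge e^{-1/4}\Gamma$. By (3) and (13), this locates $\max Q$ in an interval of length $d/2-1/4$, proving (a).

For (b), a rational $LDL^\top$ factorization writes each $X_i$ as a convex combination of at most $d$ rational matrices $zz^\top/(z^\top Z_iz)$. By linearity, replacing $X_i$ by one of these does not decrease $D$. For $i=1,\dots,d$ in turn, use (R3) to estimate $D$ for each replacement, with relative error $1/(20d)$ and failure probability $1/(3d^2)$. Keep the replacement with the largest estimate.

With probability at least $2/3$, the selected vectors satisfy

$$\frac{\det(z_1,\dots,z_d)^2}{\prod_iz_i^\top Z_iz_i}\ge e^{-1/8}D(X)\ge e^{5/8-d}M^2.$$

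The rows $w_i=z_i/(z_i^\top Z_iz_i)^{1/2}$ give $Q(W)\ge\max Q-d/2+5/16$. Rounding the normalizing factors so that $Q$ falls by at most $1/8$ completes the proof. ∎

**Proof of Corollary 4.** If $\gamma\le1/2$, return $I$. Otherwise use Theorem 2(b).

For the lower bound, assume $\varepsilon<1/2$. Apply Theorem 1 with $g=(\gamma-\frac12)_++\varepsilon/3$ and accuracy $\varepsilon/3$. In the high case, $G\ge\gamma d$. In the low case, no matrix gains more than $\{(\gamma-\frac12)_++2\varepsilon/3\}d$. By (A3), the gain of a proposed matrix can be evaluated within $1$ in polynomial time. An algorithm with the stated guarantee would therefore distinguish the two cases. ∎

**Proof of Corollary 5.** Take the instances of Theorem 1 for $\phi=\log\cosh$, with $g=0$ and $\varepsilon=1/8$. Repeat each observation $K=2Nd^3$ times. This leaves the $Z_i$ unchanged, and the new sample size $N'=KN$ is even and at least $d^3$. We show that

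$$Q(W')\ge\max Q-d/8\quad\text{with probability }1-o(1). \tag{14}$$

Fix a small constant $\theta>0$. Given $W=I$, the variables $\lambda_{ki}$ are independent with means $\omega(x_i^{(k)})$. Each is a positively weighted sum of independent exponentials, so its variance is at most its squared mean. By Chebyshev's inequality, all $Nd$ averages over repeated observations are within a factor $1\pm\theta$ of their means, except with probability $Nd/(K\theta^2)=o(1)$. On this event,

$$(1-\theta)Z_i\preceq\widetilde Z_i\preceq(1+\theta)Z_i,\qquad\text{where }\widetilde Z_i=\frac1{N'}\sum_{k=1}^{N'}\lambda_{ki}x^{(k)}x^{(k)\top}.$$

Write the rows of $W'$ as $w_i=r_i\widetilde Z_i^{-1/2}\xi_i$, with $r_i>0$ and $\|\xi_i\|=1$. Given $\lambda$, we have $N'r_i^2\sim\chi^2_{N'+d}$. So all $r_i^2$ lie in $[1-\theta,1+\theta]$ with probability $1-o(1)$.

The directions have density proportional to $|F(\xi)|^{N'}$ with respect to the uniform measure, where

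$$F(\xi)=\det(\widetilde Z_1^{-1/2}\xi_1,\dots,\widetilde Z_d^{-1/2}\xi_d).$$

Let $|F|$ attain its maximum $\widetilde M$ at $\xi^*$. Under the uniform measure, the conditional mean of $F(\xi)$ given all $\xi_i^\top\xi_i^*$ is $F(\xi^*)\prod_i\xi_i^\top\xi_i^*$, by multilinearity. Jensen's inequality and the moments of a spherical coordinate give

$$\mathbb E_{\rm unif}|F|^{N'}\ge\widetilde M^{N'}\Bigg(\prod_{l=0}^{N'/2-1}\frac{1+2l}{d+2l}\Bigg)^d\ge\widetilde M^{N'}e^{-d^2(1+\log N')}.$$

Under the sampler, the event $|F|\le\widetilde M/e$ therefore has probability at most $\exp\{-N'+d^2(1+\log N')\}=o(1)$. Combining these bounds with (3) gives $Q(W')\ge\max Q-O(\theta d)-1$. This proves (14) when $\theta$ is small.

In the high case, $W'$ thus gains at least $d/4$ with probability $1-o(1)$. In the low case, every matrix gains at most $d/8$. On the set $\{Q\ge Q(I)\}$, both $\|W\|$ and $\|W^{-1}\|$ are at most exponential in a polynomial of the input length. A polynomially large $b$ therefore preserves the gain to within $1$, and a simulator as in the statement would distinguish the two cases. ∎
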